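# Monotone Bradley-Terry models learn linear scores at nonparametric rates on balanced comparison graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fageot, Blanchard, Bareilles and Hoang showed that linear Generalized Bradley-Terry (GBT) models can use side information while remaining *monotone*: favoring an alternative never lowers its score. We ask how much accuracy a better embedding or prior could add without losing this guarantee.

Let $A$ alternatives have features on a regular grid of fixed dimension $d$, let the true scores be linear in the features, and let the $N$ comparisons form a balanced (expander) graph. We bound from below the mean squared error of every monotone linear GBT model, whatever its embedding and prior variance, for a class of root laws containing the binary, uniform and Gaussian ones. When $N$ is of order $A$, the bound is $N^{-4/(d+4)}$ for $d\le3$, $\sqrt{\log N/N}$ for $d=4$, and $N^{-2/d}$ for $d\ge5$. Once $N\ge A^{1+4/d}$ it is $A/N$, the rate obtained by ignoring the features.

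For the Gaussian root law, an explicit diffusion prior matches the bound for all $A$ and $N$. For this law the bound also extends, up to a factor $\sqrt{\log N}$ when $d=4$, to every monotone penalized estimator whose minimizer is unique and continuous in the comparisons.

## 1 Introduction

A system that scores alternatives from comparisons has two reasonable goals. It should use the features of the alternatives to save comparisons. It should also be monotone, so that a contributor who supports an alternative does not harm it.

These goals conflict even with one feature. A linear model then has a single slope to learn, which it does with squared error of order $1/N$. But a vote for the alternative with feature $0.1$ against the one with feature $0.2$ lowers the slope, and with it the score of the winner.

Fageot, Blanchard, Bareilles and Hoang [1] identified a family of models that avoids this defect. They combine an embedding with a Laplacian prior, and prove monotonicity for *diffusion* embeddings and, more generally, *good* embeddings. They list the reach of this theory as a limitation. Good embeddings are hard to recognize and can have any dimension, so some of them might be far more accurate than the known ones. A non-Gaussian prior might do better still.

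> *How accurately can a monotone model learn scores that are exactly linear in the features?*

**Contributions.** We study this question for features on a regular grid of fixed dimension and for balanced comparison graphs.

First, we prove a lower bound for all monotone linear GBT models (Theorem 1), for even root laws whose cumulant-generating function has bounded second derivative. Although only $d$ numbers are unknown, the rate is nonparametric, and its form changes at $d=4$.

Second, for the Gaussian root law, we attain this rate with the identity embedding and an explicit Laplacian prior (Theorem 2). In this setting, no embedding improves on the models already covered by [1] by more than a constant factor.

Third, for the same root law, we show that changing the regularizer does not help either (Theorem 3). This holds for any penalty with a unique and continuous minimizer, up to a factor $\sqrt{\log N}$ when $d=4$.

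The lower bounds come from one spectral fact (Proposition 1). If a monotone model can fit linear scores cheaply to precision $h$, then it can also fit of order $h^{-d}$ other directions, and noise enters through them.

**Related works.** GBT models and their monotonicity without features are due to [2]. The closest work is [1], whose negative results are small counterexamples and classifications of good embeddings with one feature or two alternatives. It studies accuracy only experimentally. Bareilles et al. [3] give a sufficient condition for local monotonicity of nonlinear models. Fageot et al. [4] prove that score *differences* are monotone for every embedding, which is a weaker property.

For other axioms, namely Pareto optimality and majority consistency, [5, 6] show that loss-based rules fail, and [7] measures the slack needed to enforce them. Those works do not give estimation rates under monotonicity. The featureless rate $A/N$ is established in [8].

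Several of our ideas have precedents. Positivity limits approximation to second order in the theorem of Korovkin [9], although our models need not be positive operators. Effective resistance in a graph is a metric [10], and Lemma 1 is a weakened form of this fact that needs no graph. The threshold at dimension four is known for Laplacian smoothing on grids and neighborhood graphs [11, 12]. We use the same variance computation in Theorem 2, while Theorem 1 shows that the threshold binds every monotone linear GBT model. The last step of Theorem 3 follows the principle that least squares overfits when it has many competitors correlated with the noise [13, 14].

**Paper structure.** Section 2 sets up the problem. Section 3 states the results. Section 4 gives the main proof, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Monotonicity and Accuracy of Scoring Models

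### 2.1 Notations

There are $A$ alternatives. Let $e_{ab}=e_a-e_b$ and $S^{ab}=e_{ab}e_{ab}^T$. A *Laplacian* is a combination of the $S^{ab}$ with nonnegative weights. A *design* is a multiset of pairs, identified with its Laplacian.

For a symmetric matrix $Q$, write $Q(g,g')=g^TQg'$ and $Q(g)=Q(g,g)$. Let $E$ be the space of zero-sum vectors, $\Pi$ the orthogonal projection onto $E$, and
$$U=\Pi/A,\qquad \|g\|^2=U(g).$$
Inverses and traces are taken on $E$ unless stated otherwise.

### 2.2 Linear GBT and monotonicity

A dataset $\mathbf D$ is a list of comparisons $(a,b,r)$. The *root law* $f$ has cumulant-generating function $\Phi$. Throughout, $f$ is even and not a point mass, and $\Phi$ is finite with $\Phi''$ bounded. This covers the binary (Bradley-Terry) and uniform laws. It also covers the *Gaussian root law*, for which $\Phi(t)=t^2/2$ and all real values of $r$ are allowed.

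Take an embedding $x\in\mathbb R^{D\times A}$ of any dimension $D$, a number $\sigma>0$ and a Laplacian $L$. The model $\mathrm{GBT}_{f,\sigma,x,L}$ of [1] returns the vector $\theta^*(\mathbf D)=x^T\beta$ that minimizes
$$\frac{|\beta|^2}{2\sigma^2}+\frac12L(\theta)+\sum_{(a,b,r)\in\mathbf D}\Big[\Phi(\theta_a-\theta_b)-r(\theta_a-\theta_b)\Big],\qquad \theta=x^T\beta .$$

A model is *monotone* in the sense of [1] if $\theta^*_a$ cannot decrease when the value $r$ of a comparison $(a,b,r)$ is increased, or when a maximal comparison in favor of $a$ is appended. The comparisons $(a,b,r)$ and $(b,a,-r)$ are equivalent. Our lower bounds use only the first of the two operations.

### 2.3 The estimation problem

Fix $d\ge1$, and let $A=m^d$ with $m\ge2$. Divide $\Omega=[-\frac12,\frac12]^d$ into $A$ equal cubic cells. Alternative $a$ has as feature vector the center $u_a$ of its cell. For $\gamma\in\mathbb R^d$, let $\ell_\gamma=(\gamma^Tu_a)_a\in E$.

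**Definition 1 (Balanced design).** Let $\kappa\ge1$. A design $H$ with $N$ pairs is *$\kappa$-balanced* if
$$\kappa^{-1}NU\preceq H\preceq\kappa NU .$$

Such a design is connected, so $A\le2N$. Round robins and regular expanders are balanced. By the matrix Chernoff bound, so are $N$ uniformly random pairs, with high probability, once $N$ exceeds a large multiple of $A\log A$.

Fix a $\kappa$-balanced design. Draw $\gamma\sim\mathcal N(0,I_d)$. For each pair $ab$ of the design, draw an independent comparison from the law proportional to $e^{r\gamma^T(u_a-u_b)}f(dr)$. As in [1], we disregard constant shifts of the scores, and set
$$\mathrm{MSE}=\mathbb E\,\|\theta^*(\mathbf D)-\ell_\gamma\|^2 .$$

The model may be chosen with full knowledge of the features and the design, but not of the comparison values. The letters $c,C$ denote positive constants that depend only on $d,\kappa,f$ and may change from line to line.

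## 3 The Best Rate of a Monotone Model

### 3.1 The lower bound

Set $\varrho=A/N$ if $N\ge A^{1+4/d}$. For $N<A^{1+4/d}$, set
$$
\varrho=\begin{cases}
N^{-4/(d+4)}&\text{if } d\le3,\\[2pt]
\sqrt{\log(2A^2/N)/N}&\text{if } d=4,\\[2pt]
A^{1/2-2/d}\,N^{-1/2}&\text{if } d\ge5.
\end{cases}
$$
Let $\varrho_0$ be the same quantity with the logarithm replaced by $1$. Both lie between $c/N$ and $CA/N$.

**Theorem 1 (All monotone linear GBT models).** In the setting of Section 2, every monotone model $\mathrm{GBT}_{f,\sigma,x,L}$ has $\mathrm{MSE}\ge c\varrho$. The constant does not depend on $x$, $D$, $\sigma$ or $L$.

The proof is in Section 4. For comparison, take the Gaussian root law and the features themselves as embedding, with $\sigma=1$ and $L=0$. This model returns the posterior mean, so its error is
$$\operatorname{tr}\big(uUu^T(I_d+uHu^T)^{-1}\big)\le\kappa d/N .$$
The loss in Theorem 1 is therefore due to monotonicity.

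### 3.2 Example: an optimal diffusion prior

Index the cells by $\{1,\dots,m\}^d$. Join two adjacent cells, whose differing coordinates are $j$ and $j+1$, by an edge of weight $j(m-j)$. Let $L_0$ be the Laplacian of this graph. The weights make linear scores eigenvectors of $L_0$, which removes the usual bias at the boundary.

**Theorem 2 (Diffusion attains the bound).** Let $f$ be the Gaussian root law. Put $\lambda=0$ if $N\ge A^{1+4/d}$ and $\lambda=\sqrt\varrho$ otherwise. The model with $x=I$, $\sigma^2=A$ and $L=\lambda\frac NAL_0$ is monotone, and has $\mathrm{MSE}\le C\varrho$ on every $\kappa$-balanced design.

The proof is in Appendix B.

### 3.3 Beyond Gaussian priors

**Definition 2 (Well-posed penalty).** A function $\mathcal R:\mathbb R^A\to\mathbb R\cup\{+\infty\}$ is *well posed* if, for every dataset, the loss
$$\mathcal R(\theta)+\sum_{(a,b,r)\in\mathbf D}\Big[\tfrac12(\theta_a-\theta_b)^2-r(\theta_a-\theta_b)\Big]$$
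has a finite minimum, attained at a unique point $\theta^*(\mathbf D)$ that depends continuously on the comparison values.

Every proper, closed, strongly convex penalty is well posed. One may thus add to a linear GBT model a lasso term, total variation, a $p$-Laplacian, or closed convex constraints.

**Theorem 3 (All well-posed penalties).** In the setting of Section 2.3 with the Gaussian root law, every monotone estimator defined by a well-posed penalty has $\mathrm{MSE}\ge c\varrho_0$.

The proof is in Appendix C.

## 4 The Proof

Section 4.1 extracts a geometric inequality from monotonicity. Section 4.2 turns it into a count of eigenvalues. Section 4.3 converts this count into statistical error.

### 4.1 Monotonicity implies a chain inequality

An *energy* is a positive definite quadratic form $K$ on a subspace, called its domain, extended by $+\infty$ elsewhere. Its inverse is the positive semidefinite matrix given by
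$$K^{-1}z=\arg\min_g\ \tfrac12K(g)-z^Tg .$$
Every positive semidefinite matrix is the inverse of an energy. For an energy on $E$, define the *resistance*
$$R_K(a,b)=e_{ab}^TK^{-1}e_{ab}=\sup_{g\ne0}\frac{(g_a-g_b)^2}{K(g)} .$$

**Definition 3 (Chained energy).** An energy $K$ on $E$ is *chained* if, for every Laplacian $Y$ and all alternatives $a_0,\dots,a_n$,
$$R_{K+Y}(a_0,a_n)\le4\sum_{i=1}^nR_{K+Y}(a_{i-1},a_i).$$

Positive multiples of a chained energy are chained.

Monotonicity concerns uncentered scores. We therefore call *response* of $K$ any linear map $M:E\to\mathbb R^A$ with $\Pi M=K^{-1}$. Then $M_Y=M(I+YK^{-1})^{-1}$ is a response of $K+Y$. The Sherman-Morrison formula gives
$$M_{Y+wS^{ab}}\,z=M_Yz-\frac{w\,e_{ab}^TM_Yz}{1+wR_{K+Y}(a,b)}\,M_Ye_{ab}.\tag{1}$$
In particular, each coordinate of $M_Yz$ is a monotone function of each weight of $Y$.

Following [1], call $M$ *good* if $(M_Ye_{ab})_a\ge0$ for all Laplacians $Y$ and all $a\ne b$. Exchanging $a$ and $b$ then gives $(M_Ye_{ab})_b\le0$.

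**Lemma 1.** An energy with a good response is chained.

*Proof.* Fix $Y$. Put $a=a_0$, $b=a_n$, $g=M_Ye_{ab}$ and $R=g_a-g_b=R_{K+Y}(a,b)$. We may assume $R>0$. We claim that, for all $a',b'$,
$$R\cdot R_{K+Y}(a',b')\ge\int_{g_{b'}}^{g_{a'}}|s|\,ds.\tag{2}$$

This is trivial unless $\delta=g_{a'}-g_{b'}$ is positive. In that case let $v=M_Ye_{a'b'}$. Symmetry of $(K+Y)^{-1}$ gives $e_{ab}^Tv=\delta$. By (1), $M_{Y+wS^{ab}}e_{a'b'}$ tends to $v-\delta g/R$ as $w\to\infty$. So both $v$ and $v-\delta g/R$ are nonnegative at $a'$ and nonpositive at $b'$. Hence
$$Rv_{a'}\ge\delta\max(g_{a'},0),\qquad -Rv_{b'}\ge\delta\max(-g_{b'},0).$$
The sum of the left sides is the left side of (2). The sum of the right sides is at least the integral in (2). This proves the claim.

Summing (2) along the chain gives
$$R\sum_iR_{K+Y}(a_{i-1},a_i)\ge\int_{g_b}^{g_a}|s|\,ds\ge R^2/4.\qquad\square$$

Now consider a linear GBT model. Minimizing over $\beta$ at fixed $\theta$ turns its penalty into $\frac12\widetilde K(\theta)$, where $\widetilde K$ is an energy on $\mathbb R^A$. The centered scores $\hat\theta=\Pi\theta^*$ minimize the same loss with penalty $\frac12K$, where
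$$K(g)=\min_t\widetilde K(g+t\mathbf 1),\qquad g\in E .$$

**Lemma 2.** If the model is monotone, then $K$ is chained.

*Proof.* The restriction $M$ of $\widetilde K^{-1}$ to $E$ is a response of $K$, and $M_Y$ is the restriction of $(\widetilde K+Y)^{-1}$. We show that $M$ is good.

Allow infinite weights in $Y$, which impose equality of two scores. Then $\widetilde K+Y$ is still an energy, (1) applies to it, and an infinite weight is the limit of finite ones. Thus $(M_Ye_{ab})_a$ is monotone in each weight over $[0,\infty]$. It suffices to check its sign when all weights lie in $\{0,\infty\}$.

Let $G$ be the set of pairs with infinite weight, and fix an admissible value $r>0$. Form a dataset with $n$ comparisons of value $r$ and $n$ of value $-r$ on each pair of $G$. Add $(a,b,r)$ and $(a,b,-r)$. Since $\Phi$ is nonnegative and vanishes only at $0$, all scores are zero.

Change the last comparison to $(a,b,r)$. By monotonicity, the new score of $a$ is nonnegative. The new scores minimize
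$$\tfrac12\widetilde K(\theta)+2\Phi(\theta_a-\theta_b)-2r(\theta_a-\theta_b)+2n\sum_{a'b'\in G}\Phi(\theta_{a'}-\theta_{b'}).$$
As $n\to\infty$ they stay bounded, and they converge to the minimizer $\theta$ of the first three terms under the equality constraints of $G$. Hence $\theta_a\ge0$. Stationarity gives
$$\theta=\alpha M_Ye_{ab},\qquad\alpha=2\big(r-\Phi'(\theta_a-\theta_b)\big).$$
If $\alpha\le0$, then $\theta_a-\theta_b\le0$, which forces $\alpha\ge2r$, a contradiction. So $\alpha>0$ and $(M_Ye_{ab})_a\ge0$. Lemma 1 concludes. $\square$

### 4.2 Chained energies have many small eigenvalues

**Proposition 1.** There are $h_0,c,C>0$, depending only on $d$, with the following property. For $1/m\le h\le h_0$, there is a positive definite form $\Sigma$ on $E$, depending only on $d,m,h$, with
$$\Sigma\preceq U,\qquad\operatorname{tr}(\Sigma U^{-1})\le Ch^{-d},$$
such that every chained energy $K$ satisfying
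$$\min_{g\in E}\ K(g)+\|g-\ell_\omega\|^2\le h^2\quad\text{for all unit }\omega\in\mathbb R^d\tag{3}$$
also satisfies
$$\operatorname{tr}\big(\Sigma(K+U)^{-1}\big)\ge ch^{-d}.\tag{4}$$
In particular, such a $K$ has at least $ch^{-d}$ eigenvalues, relative to $U$, that are at most $C$.

The proof is in Appendix A, and its idea is as follows. A cheap linear score creates a large resistance between distant alternatives. The chain inequality passes this resistance down to short steps, which yields of order $1/h$ cheap functions oscillating in the direction $\omega$. Different directions occupy different rays in Fourier space, and this multiplies the count by $h^{1-d}$.

### 4.3 From eigenvalues to error

Both lower bounds end with the same optimization over $h$.

**Lemma 3.** Any estimator has $\varepsilon^2:=\mathrm{MSE}\ge c/N$. Suppose moreover that, for some constant $h_1>0$ and every $h\in[1/m,h_1]$,
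$$\varepsilon\ge ch\qquad\text{or}\qquad(Nh^d)^{-1/2}\le C\varepsilon\,(1+\varepsilon/h^2).\tag{5}$$
Then $\varepsilon^2\ge c\varrho_0$.

*Proof.* We have $\|\ell_\gamma\|^2=(1-m^{-2})|\gamma|^2/12$. Projecting the scores onto the linear ones therefore estimates $\gamma$ with squared error at most $16\varepsilon^2$. The Fisher information for one coordinate of $\gamma$ is at most $CN$. The van Trees inequality [15] bounds the Bayes risk below by the inverse of the sum of the expected data information and the prior information. This gives $\varepsilon^2\ge c/N$.

Let $\nu=(Nh^d)^{-1/2}$, so that $\nu\le\sqrt2$. In both cases of (5), $\varepsilon^2\ge c\min(\nu^2,h^2\nu)$. Choose $h=N^{-1/(d+4)}$ if $d\le3$ and $N<A^{1+4/d}$, and $h=1/m$ otherwise. Then $h\ge1/m$ and the minimum equals $\varrho_0$. If this $h$ exceeds $h_1$, then $A$ is bounded, so $\varrho_0\le C/N$ and the first bound suffices. $\square$

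*Proof of Theorem 1.* Let $\varepsilon^2=\mathrm{MSE}$. We may assume $\varepsilon\le1$. Put $\Delta=\hat\theta-\ell_\gamma$ and
$$\zeta=\sum_{(a,b,r)\in\mathbf D}\big(r-\Phi'(e_{ab}^T\ell_\gamma)\big)e_{ab}.$$
Given $\gamma$, the vector $\zeta$ is centered. Its covariance is $\sum\Phi''(e_{ab}^T\ell_\gamma)S^{ab}$, which is at least $cNU$ when $|\gamma|\le2$.

By stationarity and the mean value theorem, $g^T\zeta=K(g,\hat\theta)+\widetilde H(g,\Delta)$ for all $g$ in the domain of $K$, where $0\preceq\widetilde H\preceq CH$. Setting $\Delta'=(NU)^{-1}\widetilde H\Delta$, we obtain
$$g^T\zeta=K(g,\hat\theta)+N\,U(g,\Delta'),\qquad\|\Delta'\|\le C\|\Delta\|.\tag{6}$$

For each $i\le d$, choose $\gamma_i$ within $1/(2\sqrt d)$ of the $i$-th basis vector, with $\mathbb E[\|\Delta\|^2\mid\gamma=\gamma_i]\le C\varepsilon^2$. This is possible because each of these balls has Gaussian measure at least $c$.

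*Linear scores are cheap.* Let $v_i=\mathbb E[\hat\theta\mid\gamma=\gamma_i]$, so that $\|v_i-\ell_{\gamma_i}\|\le C\varepsilon$. Taking conditional expectations in (6) with $g=v_i$ gives $K(v_i)\le CN\varepsilon$.

Every unit $\omega$ is a combination of the $\gamma_i$ with a coefficient vector of norm at most $2$. The same combination $v$ of the $v_i$ satisfies
$$K(v)\le C_1N\varepsilon,\qquad\|v-\ell_\omega\|\le C_1\varepsilon .$$
Let $h_*=\max(1/m,2C_1\varepsilon)$. For $h\in[h_*,h_0]$, the energy $h^2K/(2C_1N\varepsilon)$ satisfies (3), and it is chained by Lemma 2. Let $\mu_j$ be the eigenvalues of $K/N$ relative to $U$, and let $n(t)=\#\{j:\mu_j\le t\}$. Proposition 1 gives
$$n(C_2\varepsilon/h^2)\ge ch^{-d}\qquad\text{for } h_*\le h\le h_0.\tag{7}$$

*Cheap directions carry noise.* Let $g_j$ be corresponding $U$-orthonormal eigenvectors, and condition on $\gamma=\gamma_1$. By (6),
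$$g_j^T\zeta/N=\mu_jU(g_j,\hat\theta)+U(g_j,\Delta').$$
The left side has variance at least $c/N$, and $\hat\theta-\Delta$ is deterministic. By Cauchy-Schwarz,
$$\frac c{N(1+\mu_j^2)}\le\mathbb E\big[U(g_j,\Delta)^2+U(g_j,\Delta')^2\ \big|\ \gamma=\gamma_1\big].$$
Summing over $j$ with Bessel's inequality yields
$$\varepsilon^2\ge\frac cN\sum_j\frac1{1+\mu_j^2}.\tag{8}$$
Together, (7) and (8) imply (5). Hence $\varepsilon^2\ge c\varrho_0$, which proves the theorem unless $d=4$ and $N<A^2$.

*The logarithm in dimension four.* We may assume that $A^2/N$ exceeds a large constant. Then $N$ is large too, since $A^2/N\le4N$. We may also assume $\varepsilon^2\le N^{-1/4}$, since $\varrho\le CN^{-1/4}$. We already know that $\varepsilon^2\ge cN^{-1/2}$.

Apply (7) for $h\in[h_*,\sqrt\varepsilon\,]$. It gives $n(t)\ge ct^2/\varepsilon^2$ for $C_2\le t\le t_*$, where
$$t_*=C_2\varepsilon/h_*^2\ge c\min(\varepsilon m^2,1/\varepsilon)\ge c(A^2/N)^{1/8}.$$
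Therefore
$$\sum_j\frac1{1+\mu_j^2}=\int_0^\infty\frac{2t\,n(t)}{(1+t^2)^2}\,dt\ge\frac c{\varepsilon^2}\log\frac{2A^2}N .$$
By (8), $\varepsilon^4\ge c\log(2A^2/N)/N$. $\square$

## 5 Conclusion

For grid features and balanced designs, a monotone linear GBT model cannot learn linear scores at the parametric rate. Monotonicity makes many nonlinear score patterns cheap whenever the linear ones are. With the Gaussian root law, a diffusion prior already achieves the best rate, and other well-posed penalties gain at most a constant factor, or a factor of order $\sqrt{\log N}$ when $d=4$.

**Limitations.** Balanced designs compare every alternative, so we prove nothing about regimes where most alternatives are never compared. Our constants depend on $d$. Theorems 2 and 3 are proved only for the Gaussian root law, and we do not know whether a non-Gaussian prior can remove the logarithm at $d=4$. The lower bounds do not cover discontinuous estimators, or algorithms that do not minimize a fixed penalized loss.

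## Appendix A. Proof of Proposition 1

View each $g\in E$ as a function on $\Omega$ that is constant on cells. Then $\|g\|^2=\int_\Omega g^2$. Write $\hat g(\xi)=\int_\Omega g(y)e^{-i\xi^Ty}dy$. We will choose large constants $k$, $B$, $\Lambda$ in this order, and finally $h_0$ small. All depend only on $d$.

**Step 1: a Laplacian adapted to one direction.** Fix a unit vector $\omega$, and put $t(y)=\omega^Ty$. Let $v$ attain the minimum in (3). Since $h\ge1/m$,
$$K(v)\le h^2,\qquad\int_\Omega(v-t)^2\le Ch^2 .$$

Under the uniform measure on $\Omega$, the density of $t$ is even, and it is nonincreasing in $|t|$ by Brunn's theorem. It is supported in $|t|\le\sqrt d/2$. It is at most $C$ everywhere and at least $c$ on $[-\frac13,\frac13]$, because $\Omega$ lies between the balls of radii $1/2$ and $\sqrt d/2$.

For $j\in\mathbb Z$, let $I_j=[(j-\frac12)h,(j+\frac12)h)$. Let $\Omega_j=\{y\in\Omega:t(y)\in I_j\}$, and let $p_j$ be the volume of this slab. Then $p_j$ is nonincreasing in $|j|$. Moreover $p_j\le Ch$ for all $j$, and $p_j\ge ch$ when $|j|h\le1/4$.

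Let $\pi_j$ be an alternative minimizing $|v_a-jh|$, and abbreviate $g[j]=g_{\pi_j}$. By this choice,
$$\sum_jp_j(v[j]-jh)^2\le\sum_j\int_{\Omega_j}(v-jh)^2\le Ch^2.\tag{9}$$
Define
$$Y_1(g)=\sum_j\int_{\Omega_j}(g-g[j])^2,\qquad Y_2(g)=\sum_j\min(p_j,p_{j+1})\,(g[j+1]-g[j])^2 .$$
Both are nonnegative combinations of squared score differences, so $Y=Y_1+Y_2$ is a Laplacian. By (9), $Y(v)\le Ch^2$.

**Step 2: many cheap oscillations.** Let $k$ be an integer and $n=\lfloor1/(4kh)\rfloor$. For small $h_0$ we have $nkh\ge1/5$. By (9), $|v[j]-jh|\le C\sqrt h$ for $j\in\{0,nk\}$. Hence $v[nk]-v[0]\ge1/8$, and
$$R_{K+Y}(\pi_0,\pi_{nk})\ge ch^{-2}.$$
Consider the form
$$Q(g)=\frac hk\sum_{i=1}^n\big(g[ik]-g[(i-1)k]\big)^2 .$$
The chain inequality along $\pi_0,\pi_k,\dots,\pi_{nk}$ gives
$$\operatorname{tr}\big(Q(K+Y)^{-1}\big)\ge\frac c{kh}\ge cn .$$

On the other hand, $Q$ has rank at most $n$, and $Q\preceq CY_2$ by Cauchy-Schwarz. Relative to $K+Y$, it thus has at most $n$ nonzero eigenvalues, each at most $C$, with sum at least $cn$. So there is a subspace $V$ of the domain of $K$ with
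$$\dim V\ge c_1n,\qquad Q\ge c_1(K+Y)\ \text{ on }V .$$
The constant $c_1$ does not depend on $k$.

Take $g\in V$ with $(K+Y)(g)=1$. Let $G$ be the density of the image of the signed measure $g(y)\,dy$ under $t$. Its Fourier transform is $\hat G(s)=\hat g(s\omega)$. Write
$$\int_{I_j}G=\int_{\Omega_j}g=p_j\,g[j]+\eta_j .$$
Cauchy-Schwarz gives $\sum_j\eta_j^2\le ChY_1(g)\le Ch$. Also $h\sum_{j=0}^{nk}g[j]^2\ge kQ(g)/4\ge c_1k/4$. Consequently
$$\frac1h\sum_j\Big(\int_{I_j}G\Big)^2\ge ck-C .$$
Fix $k$ so that the right side is at least $1$. The left side is the squared norm of the projection of $G$ onto step functions. Hence there is a unit vector $\psi\in L^2(\mathbb R)$, constant on each $I_j$, with
$$\int G\psi\ge1.\tag{10}$$

**Step 3: localizing the frequencies.** Group the indices $j$ into blocks of $B$ consecutive integers. Let $V_\omega$ consist of those $g\in V$ that have zero integral over each block of slabs. This imposes at most $\sqrt d/(Bh)+2$ linear conditions. Fix $B$ so large that, for small $h_0$, this number is at most $c_1n/2$. Then $\dim V_\omega\ge c/h$.

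Let $g\in V_\omega$ with $(K+Y)(g)=1$. In a given block, let $j_0$ be the index closest to $0$. For $j$ in the block, every edge of $Y_2$ between $j_0$ and $j$ has weight at least $p_j$. Thus $p_j(g[j]-g[j_0])^2$ is at most $B$ times the contribution of the block to $Y_2(g)$. Since $g$ has mean zero on the block, $\int g^2\le\int(g-g[j_0])^2$ there. Summing over blocks,
$$\|g\|^2\le2Y_1(g)+2B^2Y_2(g)\le2B^2.\tag{11}$$

As the density of $t$ is bounded, $\int G^2\le CB^2$. The primitive of $G$ vanishes at the ends of every block, so its $L^2$ norm is at most $Bh\|G\|_{L^2}$. By Plancherel,
$$\int_{|s|\le1/(\Lambda h)}|\hat G|^2\le CB^4/\Lambda^2 .$$

For high frequencies, let $\psi_j$ be the value of $\psi$ on $I_j$. Then $|\hat\psi(s)|\le2|s|^{-1}\big|\sum_j\psi_je^{-isjh}\big|$. The square of the last factor has integral $2\pi/h^2$ over each period. Summing over periods,
$$\int_{|s|\ge\Lambda/h}|\hat\psi|^2\le C/\Lambda .$$

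Write (10) in Fourier variables. The two frequency ranges above contribute at most $CB^2/\Lambda+CB/\sqrt\Lambda$. Fix $\Lambda$ so that this is at most $1/2$. Cauchy-Schwarz on the remaining range gives
$$\Sigma_\omega(g):=\int_{1/(\Lambda h)\le|s|\le\Lambda/h}|\hat g(s\omega)|^2\,ds\ge1 .$$
With (11), this shows that $\Sigma_\omega\ge c(K+U)$ on $V_\omega$. Therefore
$$\operatorname{tr}\big(\Sigma_\omega(K+U)^{-1}\big)\ge c/h.\tag{12}$$

**Step 4: averaging over directions.** Define
$$\Sigma(g)=(2\pi)^{-d}\int_{|\xi|\le\Lambda/h}|\hat g(\xi)|^2\,d\xi .$$
This form is positive definite because $\hat g$ is analytic. Plancherel gives $\Sigma\preceq U$. For a $U$-orthonormal basis $(g_j)$ of $E$, Bessel's inequality gives $\sum_j|\hat g_j(\xi)|^2\le1$, so $\operatorname{tr}(\Sigma U^{-1})\le Ch^{-d}$.

In polar coordinates, $\Sigma\succeq ch^{1-d}\,\mathbb E_\omega\Sigma_\omega$, where $\omega$ is uniform on the unit sphere. Averaging (12) proves (4).

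Finally, let $(g_j)$ be a $U$-orthonormal eigenbasis of $K$ on its domain, with eigenvalues $\mu_j$. For every $\mu>0$,
$$ch^{-d}\le\sum_j\frac{\Sigma(g_j)}{1+\mu_j}\le\#\{j:\mu_j\le \mu\}+\frac{Ch^{-d}}\mu .$$
Taking $\mu$ to be a large constant gives the eigenvalue count. $\square$

## Appendix B. Proof of Theorem 2

The identity is a diffusion embedding, and [1, Theorem 1] states that such embeddings give monotone models for all $f$, $\sigma$ and $L$. It remains to bound the error.

For $d=1$, $L_0$ is the classical difference operator of the discrete Legendre polynomials:
$$(L_0g)(j)=\Xi(j)-\Xi(j-1),\qquad\Xi(j)=j(m-j)\big(g(j)-g(j+1)\big).$$
It sends $j^k$ to $k(k+1)j^k$ plus terms of lower degree. It sends $j-\frac{m+1}2$ to twice itself. In dimension $d$ we therefore have $L_0\ell_\gamma=2\ell_\gamma$, and the eigenvalues of $L_0$ are
$$\sum_ik_i(k_i+1)\ge|k|^2,\qquad k\in\{0,\dots,m-1\}^d .$$

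Let $G=L+I/A$. The estimation error is $(G+H)^{-1}(\zeta-G\ell_\gamma)$, where $\zeta\sim\mathcal N(0,H)$ is independent of $\gamma$. On $E$,
$$G+H\succeq\tfrac NA(\kappa^{-1}I+\lambda L_0),\qquad H\preceq\kappa\tfrac NAI,\qquad G\ell_\gamma=\tfrac{2\lambda N+1}A\,\ell_\gamma .$$
The bias thus has norm at most $\kappa(2\lambda+1/N)\|\ell_\gamma\|$. The variance is $A^{-1}\operatorname{tr}\big(H(G+H)^{-2}\big)$. By the min-max principle for eigenvalues,
$$\mathrm{MSE}\le C\lambda^2+\frac C{N^2}+\frac CN\sum_{j=1}^m\frac{j^{d-1}}{(1+\lambda j^2)^2}.$$

For $\lambda=0$ the sum is at most $A$. For $\lambda=\sqrt\varrho$ it is at most

- $C\lambda^{-d/2}$ if $d\le3$,
- $C\lambda^{-2}\log(2+\lambda m^2)$ if $d=4$,
- $C\lambda^{-2}m^{d-4}$ if $d\ge5$.

When $d=4$ we have $(\lambda m^2)^4=(A^2/N)\log(2A^2/N)$, so $\log(2+\lambda m^2)\le C\log(2A^2/N)$. In every case, substitution gives $\mathrm{MSE}\le C\varrho$. $\square$

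## Appendix C. Proof of Theorem 3

### C.1 The local structure of a well-posed estimator

The loss depends on the dataset only through its design $Y$ and the vector $z=\sum re_{ab}$. Write $\theta^*(Y,z)$ for the scores and $\hat\theta(Y,z)=\Pi\theta^*(Y,z)$. If $Y$ is connected, every $z\in E$ occurs.

Adding comparisons that agree exactly with the current scores does not move the minimizer. That is, for every design $W$,
$$\theta^*\big(Y+W,\ z+W\hat\theta(Y,z)\big)=\theta^*(Y,z).\tag{13}$$

Let $T_0$ be the design that compares each pair of adjacent cells once, and let $T=2T_0$. Since $A\le2N$,
$$T\preceq CNU,\qquad T(\ell_\gamma)\le CN|\gamma|^2/m^2.\tag{14}$$

**Lemma 4.** For a monotone estimator with a well-posed penalty, there is a closed, strongly convex function $F$ on $E$ with the following properties.

1. For every connected design $Y$ and every $z\in E$, the vector $g=\hat\theta(Y,z)$ satisfies $z+(T-Y)g\in\partial F(g)$.
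2. For every design $W$, the map $z\mapsto\arg\min_g\big[F(g)+\frac12W(g)-z^Tg\big]$ is Lipschitz. At almost every $z$, its Jacobian is $(K+W)^{-1}$ for a chained energy $K$ that may depend on $z$.

*Proof.* The function
$$\Psi(z)=\max_\theta\big[z^T\theta-\mathcal R(\theta)-\tfrac12T_0(\theta)\big]$$
is finite and convex on $E$. It has the continuous subgradient $\hat\theta(T_0,\cdot)$, so it is differentiable with this gradient. Let $\Psi^*$ be its conjugate, and set $F=\Psi^*+\frac12T_0$.

Let $Y$ be connected, and let $g$ minimize $\Psi^*(g)+\frac12Y(g)-z^Tg$. Then $z-Yg\in\partial\Psi^*(g)$, which means that $g=\hat\theta(T_0,z-Yg)$. By (13), $g=\hat\theta(T_0+Y,z)$. This describes the estimator on the design $T_0+Y$, for every $z$.

Now let $g=\hat\theta(Y,z)$. By (13), $g=\hat\theta(T_0+Y,z+T_0g)$. The description above gives $z+T_0g-Yg\in\partial\Psi^*(g)$. Adding $T_0g$ proves part 1.

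By part 1, the map in part 2 is $\hat\theta(T+W,\cdot)$. It is Lipschitz because $F$ is strongly convex. The uncentered map $\theta^*(T+W,\cdot)$ is Lipschitz too. Indeed, increase $z$ along $e_{ab}$, where $ab$ is an edge of $T$. Monotonicity shows that the change $\delta$ of the scores has $\delta_a\ge0\ge\delta_b$. Hence $\max|\delta|\le\max\delta-\min\delta$, which depends only on $\Pi\delta$. These directions span $E$.

The map $\chi_W(z)=z+W\hat\theta(T,z)$ is a Lipschitz bijection of $E$, with Lipschitz inverse $z\mapsto z-W\hat\theta(T+W,z)$. There are countably many designs. By Rademacher's theorem, for almost every $z$, every map $\theta^*(T+W,\cdot)$ is differentiable at $\chi_W(z)$.

Fix such a $z$, and let $M$ be the derivative for $W=0$. The matrix $\Pi M$ is the Hessian of $F^*$, so it equals $K^{-1}$ for an energy $K$. Differentiating (13) with $Y=T$ shows that the derivative for a general $W$ is $M_W$.

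Monotonicity gives $(M_We_{ab})_a\ge0$ whenever $W$ contains the pair $ab$. By (1), adding that pair only multiplies $M_We_{ab}$ by a positive number, so the inequality holds for every design $W$. The expression is monotone in each weight, so the inequality extends from integer weights to nonnegative real weights, one weight at a time. Thus $M$ is good, and $K$ is chained by Lemma 1. Since $\chi_W$ preserves null sets, part 2 follows. $\square$

### C.2 The lower bound

The energy now varies with the data, so the argument of Section 4.3 is not available. We will instead build a cheap competitor to the estimator that is correlated with fresh noise.

Let $\varepsilon^2=\mathrm{MSE}$, which we may assume finite. By Lemma 3, $\varepsilon>0$ and it suffices to prove (5).

Equip $E$ with $\langle g,g'\rangle=H(g,g')/N$. Its norm $|\cdot|$ is equivalent to $\|\cdot\|$. The data are summarized by
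$$y=H^{-1}z=\ell_\gamma+N^{-1/2}\xi,$$
where $\xi$ is standard Gaussian for this inner product. Abbreviate $\hat\theta(y)=\hat\theta(H,Hy)$ and $\mathsf T=H^{-1}T$. By (14), $\mathsf T$ has norm at most $C$.

Two constants $C_3,\Gamma\ge1$ will be fixed below, in this order. Until $\Gamma$ is fixed, no constant depends on it. For $h\in[1/m,h_0/C_3]$, set
$$\alpha=\Gamma\varepsilon,\qquad\tau=\alpha/h,\qquad q=\lceil1+\varepsilon/h^2\rceil,\qquad\nu=(Nh^d)^{-1/2}.$$
If $\tau>1/2$, the first case of (5) holds. We therefore assume $\tau\le1/2$.

**Step 1: small linear shifts are cheap.** Write $\gamma=\gamma_0+\tau\gamma_1$, with independent $\gamma_0\sim\mathcal N(0,(1-\tau^2)I_d)$ and $\gamma_1\sim\mathcal N(0,I_d)$. Put
$$v=\tau\ell_{\gamma_1},\qquad y_0=\ell_{\gamma_0}+N^{-1/2}\xi,\qquad\theta_0=\hat\theta(y_0),\qquad\Delta_0=\theta_0-\ell_{\gamma_0}.$$
The density of $\gamma_0$ is at most $C$ times that of $\gamma$, so $\mathbb E|\Delta_0|^2\le C\varepsilon^2$. By part 1 of Lemma 4, the convex function
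$$\mathcal B(\phi)=\frac{F(\theta_0+\phi)-F(\theta_0)}N-\langle y_0-\theta_0+\mathsf T\theta_0,\ \phi\rangle$$
is nonnegative, and it vanishes at $0$. For $\eta\in E$, let $\phi_\eta=\hat\theta(y_0+\eta)-\theta_0$. The same lemma gives
$$\mathcal B(\phi)\ge\mathcal B(\phi_\eta)+\langle\eta-\phi_\eta+\mathsf T\phi_\eta,\ \phi-\phi_\eta\rangle\qquad\text{for all }\phi\in E.\tag{15}$$

Taking $\eta=v$ and $\phi=0$ yields
$$\mathcal B(\phi_v)\le\langle v-\phi_v,v\rangle+2\langle v,\mathsf Tv\rangle+C|\phi_v-v|^2 .$$
We have $\phi_v-v=\Delta-\Delta_0$, where $\Delta=\hat\theta(y)-\ell_\gamma$. The vector $v$ is centered and independent of $\Delta_0$. The vector $\Delta$ is a function of $(\gamma,\xi)$, and $\mathbb E[v\mid\gamma,\xi]=\tau^2\ell_\gamma$. Therefore
$$\mathbb E\langle v-\phi_v,v\rangle=-\tau^2\,\mathbb E\langle\Delta,\ell_\gamma\rangle\le C\tau^2\varepsilon .$$
By (14), $\mathbb E\langle v,\mathsf Tv\rangle\le C\tau^2h^2$. Altogether,
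$$\mathbb E\,\mathcal B(\phi_v)\le Cq\alpha^2,\qquad\mathbb E|\phi_v-v|^2\le C\alpha^2.\tag{16}$$

**Step 2: a competitor correlated with noise.** Let $\Sigma$ be the form of Proposition 1 at scale $C_3h$. Define a self-adjoint operator $\mathsf S$ by $\langle g,\mathsf Sg\rangle=\Sigma(g)/\kappa$. Then $0\prec\mathsf S\preceq I$ and $\operatorname{tr}\mathsf S\le Ch^{-d}$, with $C$ independent of $C_3$. For an independent standard Gaussian $\xi'$, let
$$w=\alpha h^{d/2}\,\mathsf S^{1/2}\xi',\qquad\text{so that}\quad\mathbb E|w|^2\le C\alpha^2 .$$

Consider the Moreau envelope
$$\mathcal M(g)=\min_\phi\ q^{-1}\mathcal B(\phi)+\tfrac12|\phi-g|^2,$$
and let $P(g)$ be the minimizer. The function $\mathcal M$ is convex and nonnegative, with gradient $g-P(g)$. Testing $\phi=\phi_v$ and using (16) bounds $\mathcal M(v+w)$. Testing $\phi=0$ bounds $\mathcal M(w)$. With convexity, we obtain
$$\mathbb E\,\mathcal M(v+w)\le C\alpha^2,\qquad\mathbb E\,\mathcal M(v/2+w)\le C\alpha^2.\tag{17}$$

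Given $y_0$, the vector $\theta_0+P(g)$ is the minimizer in part 2 of Lemma 4 for the design $W=qH$, evaluated at $qHg$ plus a fixed vector. Also $v/2+w$ has a density on $E$. So, almost surely, the Jacobian of $P$ at $v/2+w$ is
$$J=(K+H/N)^{-1}H/N$$
for a chained energy $K$. Here we have divided the energy of Lemma 4 by $qN$. For every $\ell\in E$,
$$\langle\ell,(I-J)\ell\rangle=\min_g\ K(g)+|g-\ell|^2.\tag{18}$$

Let $\ell_1,\dots,\ell_d$ be the linear scores of the basis vectors. Gaussian integration by parts in $\gamma_1$, followed by convexity and (17), gives
$$\frac{\tau^2}4\,\mathbb E\sum_i\langle\ell_i,(I-J)\ell_i\rangle=\mathbb E\big\langle\nabla\mathcal M(v/2+w),\,v/2\big\rangle\le\mathbb E\,\mathcal M(v+w)\le C\alpha^2 .$$
By Markov's inequality, the sum is at most $Ch^2$ with probability at least $1/2$. This constant does not depend on $C_3$. By (18), we can therefore fix $C_3$ so that, on this event, $K$ satisfies (3) at scale $C_3h$. Proposition 1 then yields
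$$\operatorname{tr}(\mathsf SJ)=\kappa^{-1}\operatorname{tr}\big(\Sigma(K+H/N)^{-1}\big)\ge\kappa^{-2}\operatorname{tr}\big(\Sigma(K+U)^{-1}\big)\ge ch^{-d}.$$
Outside this event, the trace is nonnegative. Integration by parts in $\xi'$ now gives
$$\mathbb E\langle P(v/2+w),w\rangle=\alpha^2h^d\,\mathbb E\operatorname{tr}(\mathsf SJ)\ge c\alpha^2 .$$

We average out the linear shift by setting $\psi=\mathbb E[P(v/2+w)\mid\gamma_0,\xi,\xi']$. Note that $\mathcal B(P(g))\le q\mathcal M(g)$ and $|P(g)-g|^2\le2\mathcal M(g)$, and that $v$ is centered. Jensen's inequality and (17) give
$$\mathbb E\,\mathcal B(\psi)\le Cq\alpha^2,\qquad\mathbb E|\psi|^2\le C\alpha^2,\qquad\mathbb E\langle\psi,w\rangle\ge c\alpha^2.\tag{19}$$

**Step 3: resampling part of the noise.** For $s\in(0,1)$, define
$$\eta=N^{-1/2}\Big(s\,\mathsf S^{1/2}\xi'-\big(I-(I-s^2\mathsf S)^{1/2}\big)\xi\Big).$$
The pairs $(\gamma_0,y_0+\eta)$ and $(\gamma_0,y_0)$ have the same law. Hence $\mathbb E|\phi_\eta|^2\le C\varepsilon^2$.

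The first term of $\eta$ equals $s\nu w/\alpha$. The second has mean square at most $s^4\operatorname{tr}(\mathsf S^2)/N\le Cs^4\nu^2$. By (19),
$$\mathbb E|\eta|^2\le C\nu^2,\qquad\mathbb E\langle\eta,\psi\rangle\ge(cs-Cs^2)\,\nu\alpha .$$
Fix a small constant $s$, so that $\mathbb E\langle\eta,\psi\rangle\ge c\nu\alpha$.

Apply (15) with $\phi=\psi$. Since $\mathcal B\ge0$,
$$\langle\eta,\psi\rangle\le\mathcal B(\psi)+|\eta|\,|\phi_\eta|+C|\phi_\eta|\big(|\psi|+|\phi_\eta|\big).$$
Taking expectations, and using $\varepsilon\le\alpha$, we get
$$c\nu\alpha\le Cq\alpha^2+C\nu\varepsilon .$$
Recall that $\alpha=\Gamma\varepsilon$. Fix $\Gamma$ so large that the last term is at most half of the left side. Then
$$\nu\le Cq\varepsilon\le C\varepsilon\,(1+\varepsilon/h^2).$$
This is the second case of (5), and Lemma 3 completes the proof. $\square$
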